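# Rewiring Masks: Tight Bounds for First-Order Randomness Reuse in Layered Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reusing masks is the simplest way to save randomness in a masked circuit, but it can introduce leakage. Hadžić et al. (TCHES 2024) measured this leakage by simulation and suggested that shuffling the masks between rounds could reduce it. We study how far such rewiring can go when the gadgets are left unchanged. Leakage is the mutual information between a single probe and the secret, given uniform public data.

We consider first-order secure layered circuits of $W$ gadgets that refresh their outputs and have bounded size, fan-in and fan-out. In the worst case over these circuits, the number of random mask bits needed for leakage at most $\varepsilon$ is $\Theta(\min\{\sqrt W,\log(1/\varepsilon)\})$. The upper bound uses only wires and inverters, and the lower bound holds for every affine expansion of the random bits. Hence, any fixed tolerance makes the mask randomness independent of the circuit size, which is impossible at zero leakage. We also bound the leakage of the suggested shuffle. For two-share AES-128 with refreshing S-boxes of 28 masks each, 564 mask bits give an expected leakage below $3.5\times10^{-10}$ bits per wire.

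**Keywords:** Side-channel attacks · Masking · Randomness reuse · Lower bounds

## 1 Introduction

Masking protects a computation against side-channel attacks by splitting its values into random shares. Masked circuits are usually assembled from gadgets, each of which consumes its own random masks. Producing these masks is expensive, so designers would like to feed one random bit to many gadgets.

**Mask reuse.** Reuse without any leakage is known in two settings. The gadgets can be redesigned for the purpose [FPS17, GMKM18, KM22], or a tool can search a given circuit for masks that are safe to identify [FKS+22, KGV25]. Hadžić, Cassiers, Primas, Mangard and Bloem [HCP+24] explored a third option: keep the gadgets, reuse aggressively, and quantify the damage. Their tool Quantile bounds the mutual information $\mathrm I(X;S|D)$ between a wire $X$ and the secret $S$, given the public data $D$.

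With the same masks in every round, they found a leakage of about $3.7\times10^{-4}$ bits in a masked Prince. In a masked AES they found none, at a resolution of $3\times10^{-4}$ bits that took $5.24\times10^{12}$ simulations. They suspected that AES is protected by its diffusion and its many masks per round, and proposed shuffling the masks between rounds to obtain smaller imperfections. This leaves open how small the leakage can be made, and how much randomness is saved by tolerating it.

**Contributions.** We answer both questions, up to constant factors in the number of random bits, for layered circuits of bounded refreshing gadgets. A gadget is refreshing if its masks make its output sharing independent of its input sharing. All results concern one probe, uniform $S$ and $D$, and circuits that are first-order secure with fresh masks. The randomness of the input sharing is not counted.

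- We show that every layered circuit of refreshing gadgets with bounded size, fan-in and fan-out can be rewired to use $O(\log(1/\varepsilon))$ mask bits with leakage at most $\varepsilon$, whatever its number $W$ of gadgets. Zero leakage is possible with $O(\sqrt W)$ bits (Theorem 2). Without layers, $O(\log(W/\varepsilon))$ bits suffice (Theorem 3).
- We construct circuits for which both layered bounds are optimal, even if each mask may be an arbitrary affine function of the random bits (Theorem 4).
- We prove that shuffling $M$ masks per round, with $b$ spare bits, gives a wire an expected leakage of at most $\binom{M+b}{b}^{-1}/\ln2$, where $b$ measures diffusion (Theorem 1). This is tight up to the factor $1/\ln 2$. Without the shuffle, $b$ and $M$ imply no nontrivial bound.
- We show that two-share AES-128 with refreshing S-boxes has diffusion $b=4$, using its actual key schedule (Proposition 1).

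Section 2 sets up the model. Section 3 bounds the leakage of random wirings, and Section 4 derives the bounds on the number of mask bits. Section 5 treats AES, Section 6 discusses earlier work, and Section 7 lists open problems. The proofs are in Appendices A to E.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and measure information in bits. For a bit vector $m$ and a set $T$ of positions, $m(T)$ is the XOR of the entries of $m$ in $T$.

### 2.1 Masked Designs

The secret $S$ and the data $D$ are independent and uniform on finite sets. The circuit receives a randomized input sharing $Z$ of them.

A *design* is a directed acyclic graph of $W$ gadgets, each with $\rho$ single-bit *mask inputs*, some of which may be unused. The *view* of a gadget consists of $D$, $Z$, the outputs of its parents, and its own masks. Its output is a function of its view.

A gadget also has a list of *probes*. A probe $X$ is a function of the view with a finite range $\mathcal X$. This covers single wires, and it covers glitch-extended probes that stay within one view. We let $k\ge1$ bound the sum of $|\mathcal X|-1$ over the probes of any one gadget. For single-bit probes, $k$ bounds the number of probed wires per gadget.

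The masks are *fresh* if they are uniform, mutually independent, and independent of $(S,D,Z)$. **All designs are assumed first-order secure with fresh masks.** That is, given $S=s$ and $D=d$, each probe then has a distribution $q_d$ that does not depend on $s$.

**Definition 1 (Refreshing design).** A gadget is *refreshing* if for each $(s,d)$ there is a distribution $\nu$ with the following property. For every value of $Z$ and of the parents' outputs that can occur with $(s,d)$, uniform masks give the gadget's output the distribution $\nu$. A design is refreshing if all its gadgets are.

For instance, the domain-oriented multiplier [GMK16] is refreshing. Its output share $a_0b_0\oplus(a_0b_1\oplus z)$ is uniform because of the mask $z$, and the unmasked product determines the other share.

We merge share-wise linear operations into the gadgets that consume them. A design has *degree* $\Delta\ge2$ if every gadget has at most $\Delta$ parents and at most $\Delta$ children. It is *layered* if its gadgets lie in layers $1,2,\dots$ and every edge goes from one layer to the next. The S-boxes of a substitution-permutation network with a linear key schedule, such as Prince, form a layered design.

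### 2.2 Wirings

**Definition 2 (Wiring).** A *pool* is a uniform vector $R\in\mathbb F_2^N$, independent of $(S,D,Z)$. A *wiring* $(\pi,c)$ assigns to each mask input $u$ an index $\pi(u)\in[N]$ and a constant $c_u\in\mathbb F_2$, and feeds $R_{\pi(u)}\oplus c_u$ to that input. More generally, an *affine schedule* feeds each mask input an affine function of $R$.

The wiring is public and is fixed when the circuit is built. The pool is drawn anew for every execution. An unrolled circuit implements a wiring with at most $N$ inverters and no other gates. A round-based circuit also needs multiplexers driven by the round counter.

The *leakage* of a probe $X$ under a wiring is $\mathrm I(X;S|D)$. The *total leakage* is the sum over all probes.

## 3 Bounding the Leakage of Reused Masks

In this section, we reduce the leakage of a random wiring to the probability that a set of masks cancels. We then apply the reduction to two kinds of wiring.

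### 3.1 From Cancellation to Leakage

Let $p_{s,d}$ be the distribution of $X$ given $(s,d)$ under a wiring. Every execution that can occur under the wiring can also occur with fresh masks. So the support of $p_{s,d}$ lies in that of $q_d$, and we define

$$\chi^2(X)=\mathbf E_{s,d}\sum_{x:\,q_d(x)>0}\frac{(p_{s,d}(x)-q_d(x))^2}{q_d(x)}.$$

Mutual information is at most the mean Kullback–Leibler divergence from any reference distribution that does not depend on $s$. Together with $\ln y\le y-1$, this gives

$$\mathrm I(X;S|D)\le \mathbf E_{s,d}\,\mathrm{KL}(p_{s,d}\,\|\,q_d)\le\frac{\chi^2(X)}{\ln2}.\tag{1}$$

Now take a set $\mathcal B$ of mask inputs, and fix the wiring outside $\mathcal B$. For given $s,d,x$, let $f(m,r)$ be the probability over $Z$ that $X=x$, when the inputs in $\mathcal B$ carry $m\in\mathbb F_2^{\mathcal B}$ and the other inputs are fed from the pool value $r$. The Fourier coefficients of $f$ are

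$$\hat f(T,\xi)=\mathbf E_{m,r}\left[f(m,r)(-1)^{m(T)\oplus r(\xi)}\right],\qquad T\subseteq\mathcal B,\ \xi\subseteq[N],$$

where $m$ and $r$ are independent and uniform. We call $(T,\xi)$ *active* if $T\ne\emptyset$ and $\hat f(T,\xi)\ne0$ for some $s,d,x$. Finally, $\pi[T]$ is the set of pool indices that are assigned to an odd number of inputs in $T$.

**Lemma 1.** *Suppose that $\hat f(\emptyset,\emptyset)=q_d(x)$ for all $s,d,x$. Draw $\pi$ on $\mathcal B$ from a distribution with $\mathbf{Pr}[\pi[T]=\xi]\le\lambda$ for every active pair $(T,\xi)$. Draw $c$ on $\mathcal B$ uniformly and independently of $\pi$. Then*

$$\mathbf E\left[\chi^2(X)\right]\le\lambda\,(|\mathcal X|-1).$$

If $\mathcal B$ contains all mask inputs, the first hypothesis holds automatically and every active pair has $\xi=\emptyset$. We then simply call $T$ active. In this case $\lambda$ bounds the probability that the masks in an active set cancel in pairs.

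### 3.2 Shuffling Between Rounds

Suppose that the computation runs in rounds, with at most $M$ mask inputs per round.

**Definition 3 (Diffusion).** A probe in round $i$ has *diffusion* $b$ if it is a function of $D$, the masks of round $i$, and a variable $U$ with two properties:

1. $U$ is a function of $D$, $Z$ and the masks of the rounds before $i$.
2. With fresh masks and for each $(s,d)$, $U$ is independent of any $b-1$ masks of round $i-1$ taken jointly with all masks of the rounds before $i-1$.

A *random shuffle* connects the mask inputs of each round to the pool through an independent, uniformly random injection. Its constants $c_u$ are uniform and independent.

**Theorem 1.** *Let $1\le b\le M$, and let $X$ be a probe with diffusion $b$. Under a random shuffle of a pool of $M+b$ bits,*

$$\mathbf E\left[\mathrm I(X;S|D)\right]\le\frac{|\mathcal X|-1}{\ln2}\binom{M+b}{b}^{-1}.$$

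**Example 1.** Let $S$ be one bit. Let $X$, probed in round 3, be the XOR of $S$, the first $b$ masks of round 1, and the first $b$ masks of round 2. Taking $U=X$ shows that $X$ has diffusion $b$. It leaks one bit if the two sets of masks are wired to the same pool bits, and nothing otherwise. Its expected leakage is thus exactly $\binom{M+b}{b}^{-1}$. If every round receives the same masks in the same order, $X$ reveals $S$, however large $b$ and $M$ are.

### 3.3 Periodic Reuse

For layered designs, we can make the leakage exponentially small in the pool size. Give each gadget $g$ a color $\gamma(g)\in[\Delta^2]$ such that gadgets with a common child get different colors. Greedy coloring achieves this, since each gadget conflicts with at most $\Delta(\Delta-1)$ others.

Fix a period $P\ge2$ and a number of copies $Q\ge1$. The pool consists of blocks of $\rho$ bits, indexed by $\mathbb Z_P\times[\Delta^2]\times[Q]$, so that

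$$N=\rho\Delta^2PQ.$$

A *periodic wiring* is given by a choice $\omega_g=(a_g,c_g)\in[Q]\times\mathbb F_2^\rho$ for each gadget. A gadget $g$ in layer $\ell$ reads the block $(\ell\bmod P,\gamma(g),a_g)$, XORed with $c_g$.

**Lemma 2.** *Let $X$ be a probe of a gadget $g$ in a refreshing layered design of degree $\Delta$. Draw the choices of $g$ and of its ancestors in the preceding $P-1$ layers independently and uniformly. Fix all other choices arbitrarily. Then*

$$\mathbf E\left[\chi^2(X)\right]\le Q^{1-P}(|\mathcal X|-1).$$

**Example 2.** Take $Q=2$ and draw all choices at random. By (1), the expected total leakage is below $3kW2^{-P}$, with a pool of $2\rho\Delta^2P$ bits. This wiring can be sampled from the gadget graph alone.

## 4 Size of the Pool

### 4.1 Upper Bounds

The period in Example 2 has to grow like $\log W$. We can remove this dependence because Lemma 2 tolerates arbitrary choices far from the probe. The idea is to fix the wiring $P$ layers at a time, using the Lovász local lemma to control the conditional expectation of the leakage of every gadget.

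**Theorem 2.** *Consider a refreshing layered design of degree $\Delta$ with $W$ gadgets.*

1. *For every $0<\varepsilon<1$, there is a wiring under which every probe has leakage at most $\varepsilon$, with*
$$N=2\rho\Delta^{10}\left\lceil\log_2\left(22k\Delta^8/\varepsilon\right)\right\rceil.$$
2. *There is a wiring without inverters under which every probe has zero leakage, with*
$$N\le2\rho\Delta\left(\sqrt W+\Delta\right).$$

The first part is an existence statement, and we have not optimized its constant. For designs without layers, a centered coloring of the gadget graph takes the place of the period.

**Theorem 3.** *For every $0<\varepsilon<1$, every refreshing design of degree $\Delta$ with $W$ gadgets has a wiring with total leakage at most $\varepsilon$ and*

$$N\le2^{13}\rho\Delta^4\left\lceil\log_2(kW/\varepsilon)\right\rceil.$$

### 4.2 Lower Bound

A lower bound cannot simply count linear dependencies among the masks. Each refreshing gadget adds a mask of its own, so moving dependent masks to a common wire brings in further masks, which must cancel too. Our design is a grid in which the data selects a subgrid along which masks accumulate. A rank argument shows that a small pool always leaves a subgrid where everything can cancel.

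**Theorem 4.** *For every $n\ge1$, there is a refreshing layered design with $n^2$ gadgets, $\rho=\Delta=2$ and a one-bit secret, with the following property. Under every affine schedule with $N\le n$, some output wire of a gadget has leakage at least $12^{-n}$. Apart from control signals that depend only on $D$, each gadget has a constant number of wires, and all wires are secure with fresh masks.*

Let $N^*(W,\varepsilon)$ be the least $N$ such that every refreshing layered design with at most $W$ gadgets and parameters $\rho,\Delta,k$ has a wiring to $N$ bits under which each probe leaks at most $\varepsilon$.

**Corollary 1.** *Fix $\rho\ge2$, $\Delta\ge2$ and $k\ge1$. For all $W\ge1$ and $0\le\varepsilon<1/12$,*

$$N^*(W,\varepsilon)=\Theta\left(\min\left\{\sqrt W,\ \log(1/\varepsilon)\right\}\right),$$

*where $\log(1/0)=\infty$. The same holds if affine schedules are allowed in place of wirings.*

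*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 4 with $n=\min\{\lfloor\sqrt W\rfloor,\lceil\log_{12}(1/\varepsilon)\rceil-1\}\ge1$. Its proof probes only one wire per gadget, so it applies for every $k\ge1$. Since $12^{-n}>\varepsilon$, we need $N\ge n+1\ge\min\{\sqrt W,\log_{12}(1/\varepsilon)\}$. □

## 5 Analysis of Masked AES

The AES key schedule creates edges that skip rounds, so the cipher is not layered. Theorem 1 still applies, and it gives useful numbers at the actual size of the cipher.

We consider AES-128 with two Boolean shares and a uniformly shared key. The linear operations act share-wise. Each of the 20 S-boxes of a round, including the four in the key schedule, has its own mask inputs. For every input sharing, it must output a uniform sharing of the correct value. Nothing else is assumed about the S-box, beyond the security of the design with fresh masks.

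**Proposition 1.** *In such a design, every wire of the S-boxes, the linear layers and the key schedule has diffusion 4.*

**Table 1:** Bounds from Theorem 1 for AES-128 under a random shuffle.

| Masks per S-box | Fresh masks per encryption | Pool size | Expected leakage of a wire |
|---|---|---|---|
| 18 | 3600 | 364 | $<2.1\times10^{-9}$ |
| 28 | 5600 | 564 | $<3.5\times10^{-10}$ |

**Results.** Table 1 uses the mask counts of first-order S-boxes from [GMK16]. By Markov's inequality, a given wire stays within 1000 times the listed value for at least 99.9% of the shuffles. The bounds need no simulation and no assumption of independent round keys.

For scale, the AES in [HCP+24] has 2510 cells and runs for 219 cycles, which gives fewer than $5.5\times10^5$ values. For a design as in Proposition 1 with that many wires and 28 masks per S-box, some shuffle has total leakage below $2\times10^{-4}$. This is less than the resolution that Quantile reached for a single wire.

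The comparison has two limits. The experiment in [HCP+24] does not shuffle. Also, Proposition 1 concerns the data flow of AES, and not the other values that a serialized netlist may compute in idle cycles.

## 6 Related Work

### 6.1 Reuse Without Leakage

The closest earlier work also rewires unchanged gadgets. Feldtkeller et al. [FKS+22] give conditions and algorithms for sharing randomness between gadgets, including at higher orders. Dilip Kumar, Gierlichs and Verbauwhede [KGV25] encode first-order reuse as a graph coloring problem, which they solve heuristically. Both require exact probing security. For refreshing layered designs with bounded parameters, Corollary 1 gives the best worst-case pool size that any exact first-order method of this kind can reach, namely $\Theta(\sqrt W)$. It also shows that a tolerance of $\varepsilon=1/\mathrm{poly}(W)$ reduces this size exponentially.

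With purpose-built gadgets, two random bits suffice at first order [FPS17, GMKM18], and six suffice in the presence of glitches [KM22]. By Theorem 4, no affine schedule can extend these results to all refreshing gadgets.

Robust pseudorandom generators [IKL+13, CGZ20, GIS22] handle higher orders, at the cost of generator logic and an adapted circuit. If dense XOR logic is allowed, the standard pairwise independence argument [CG89] gives first-order leakage $\varepsilon$ from $O(\log(kW/\varepsilon))$ bits. Our wirings need no XOR gates, and Theorem 2 removes the dependence on $W$.

### 6.2 Quantitative Analyses

Beyne, Dhooghe and Zhang [BDZ20] introduced the analysis of imperfect maskings by linear cryptanalysis, which was later applied to AES [BDRŠ21]. They study second-order threshold implementations and estimate correlations through dominant trails. We share their Fourier viewpoint. Our bounds account for all trails, because we average over the constants of the wiring. This step follows Nyberg's linear hull computation [Nyb94].

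Papagiannopoulos [Pap18] evaluates recycled randomness against horizontal attacks, which combine the leakage of many wires. Such attacks are outside the single-probe metric used here, and a small pool can make them easier.

### 6.3 Combinatorial Tools

Lemma 3 below is the usual reason why refreshing gadgets compose [BBD+16]. Coloring layers by their index modulo a period appears in work on centered colorings [DFMS20]. Setting aside the smallest residue class of layers is Baker's shifting technique [Bak94]. The repeated deletion of rows and columns in Appendix D is inspired by the treatment of rare colors in grids by Bose et al. [BDH+22].

## 7 Conclusion and Future Work

For layered circuits of bounded refreshing gadgets, we determined the worst-case trade-off between pool size and first-order leakage under rewiring, up to constant factors. We also showed that diffusion and a large number of masks do bound the leakage of reuse, once the masks are shuffled.

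Several questions remain. We do not know whether the $\log W$ term in Theorem 3 is needed. The gadgets in Theorem 4 are built for the lower bound, so specific families such as domain-oriented multipliers may admit smaller pools. Finally, it would be valuable to cover transitions and multiple probes.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Fix $s,d,x$. Substitute $m_u=r_{\pi(u)}\oplus c_u$ in the Fourier expansion of $f$, and average over $r$. Only the terms with $\xi=\pi[T]$ survive, so

$$p_{s,d}(x)=\sum_{T\subseteq\mathcal B}(-1)^{c(T)}\hat f(T,\pi[T]).$$

The term $T=\emptyset$ equals $q_d(x)$. For uniform $c$, the signs $(-1)^{c(T)}$ are orthonormal. Hence

$$\mathbf E_{\pi,c}\left[(p_{s,d}(x)-q_d(x))^2\right]=\sum_{T\ne\emptyset}\sum_{\xi}\mathbf{Pr}[\pi[T]=\xi]\,\hat f(T,\xi)^2\le\lambda\,\mathrm{Var}(f),$$

by Parseval's identity. The function $f$ takes values in $[0,1]$ and has mean $q_d(x)$, so $\mathrm{Var}(f)\le q_d(x)(1-q_d(x))$. Dividing by $q_d(x)$ and summing over the support of $q_d$ gives at most $\lambda(|\mathcal X|-1)$. It remains to average over $(s,d)$. □

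### A.2 Proof of Theorem 1

Let $X$ lie in round $i$, and let $\mathcal B$ contain all mask inputs. Let $T$ be active, and write $T_j$ for its part in round $j$. Since $X$ does not depend on later masks, $T_j=\emptyset$ for $j>i$.

Suppose first that $|T_{i-1}|<b$, and let $T'=T\setminus T_i$. With fresh masks, the masks in $T'$ are independent of $U$ by Definition 3. The masks of round $i$ are independent of both. Therefore

$$\hat f(T,\emptyset)=\mathbf E\left[\mathbb 1_{\{x\}}(X)(-1)^{m(T_i)}\right]\cdot\mathbf E\left[(-1)^{m(T')}\right].$$

This vanishes unless $T'=\emptyset$. So $T$ lies in round $i$, where $\pi$ is injective, and $\pi[T]$ is never empty.

Suppose now that $w=|T_{i-1}|\ge b$. Fix the injections of all rounds except $i-1$. Then $\pi[T]=\emptyset$ requires $\pi[T_{i-1}]$ to equal one given set. But $\pi[T_{i-1}]$ is a uniform subset of $[M+b]$ of size $w$, and $b\le w\le M$. Hence

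$$\mathbf{Pr}[\pi[T]=\emptyset]\le\binom{M+b}{w}^{-1}\le\binom{M+b}{b}^{-1}.$$

Lemma 1 and (1) complete the proof. □

### A.3 Active Sets in Refreshing Designs

**Lemma 3.** *Let $\mathcal C$ be a set of gadgets in a refreshing design, and fix $(s,d)$. Fix any possible value of $Z$ and any values of the masks outside $\mathcal C$. If the masks of $\mathcal C$ are independent and uniform, the joint distribution of the outputs of $\mathcal C$ depends only on $(s,d)$.*

*Proof.* Reveal the masks of the gadgets in $\mathcal C$ in topological order. When we reach a gadget, the outputs of its parents are already determined. By Definition 1, its output has its distribution $\nu$, whatever was revealed before. The joint distribution is thus the product of these distributions. □

Now let the design be layered, and let $X$ be a probe of a gadget $g$ in layer $\ell$. Put $\mathcal A_0=\{g\}$, and let $\mathcal A_j$ be the possibly empty set of ancestors of $g$ in layer $\ell-j$. We say that $T$ *meets* a set of gadgets if it contains a mask input of one of them.

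**Lemma 4.** *Let $h\ge1$, let $\mathcal B$ be the set of mask inputs of $\mathcal A_0,\dots,\mathcal A_h$, and fix any wiring outside $\mathcal B$. Then $\hat f(\emptyset,\emptyset)=q_d(x)$, and every active pair $(T,\xi)$ has two properties:*

1. *If $T$ does not meet $\mathcal A_j$, where $1\le j\le h$, then $\xi=\emptyset$ and $T$ meets none of $\mathcal A_{j+1},\dots,\mathcal A_h$.*
2. *$T$ meets $\mathcal A_0\cup\mathcal A_1$.*

*Proof.* Fix $(s,d)$ and $1\le j\le h$, and let $m$ and $r$ be independent and uniform. The probe is a function of the tuple

$$V=\left(Z,\ \text{outputs of }\mathcal A_j,\ \text{masks of }\mathcal A_0,\dots,\mathcal A_{j-1}\right).$$

Apply Lemma 3 with $\mathcal C=\mathcal A_j$. It shows that $V$ has the same distribution as with fresh masks, which gives $\hat f(\emptyset,\emptyset)=q_d(x)$. It also shows that $V$ is independent of the pair formed by $r$ and the masks of $\mathcal A_{j+1},\dots,\mathcal A_h$.

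Suppose that $T$ does not meet $\mathcal A_j$, and let $T'$ be its part in $\mathcal A_{j+1},\dots,\mathcal A_h$. By this independence, $\hat f(T,\xi)$ has the factor $\mathbf E[(-1)^{m(T')\oplus r(\xi)}]$. The factor vanishes unless $T'$ and $\xi$ are both empty, which proves the first property. The second is the case $j=1$, since $T\ne\emptyset$. □

### A.4 Proof of Lemma 2

Every periodic wiring has the following property.

> (∗) A gadget in $\mathcal A_0\cup\mathcal A_1$ shares its block with no other gadget in $\mathcal A_0\cup\dots\cup\mathcal A_{P-1}$.

Indeed, these $P$ layers have different residues, $\mathcal A_0$ is a single gadget, and the gadgets in $\mathcal A_1$ have different colors.

Apply Lemma 4 with $h=P-1$, and let $(T,\xi)$ be active. If $T$ fails to meet one of $\mathcal A_1,\dots,\mathcal A_{P-1}$, then $\xi=\emptyset$. Since $T$ meets $\mathcal A_0\cup\mathcal A_1$, property (∗) gives $\pi[T]\ne\emptyset$. So $\pi[T]=\xi$ never holds.

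Otherwise, choose a gadget $g_j\in\mathcal A_j$ met by $T$ for each $1\le j\le P-1$. Fix the copy indices of all other gadgets. The gadget $g_j$ toggles in $\pi[T]$ a nonempty subset of the block $((\ell-j)\bmod P,\gamma(g_j),a_{g_j})$. These blocks are distinct for different pairs $(j,a_{g_j})$. The $Q^{P-1}$ choices of $(a_{g_1},\dots,a_{g_{P-1}})$ therefore give distinct sets $\pi[T]$, and at most one of them equals $\xi$.

Lemma 1 thus applies with $\lambda=Q^{1-P}$. □

## B Proof of Theorem 2

### B.1 Leakage at Most $\varepsilon$

**Proposition 2 (Lovász local lemma).** *Consider finitely many events, each of probability at most $p$ and each determined by a subset of a family of independent random variables. Suppose that each event shares variables with at most $t$ events, counting itself. If $ept\le1$, then with positive probability none of the events occurs.*

*Proof.* See [AS16, Chapter 5]. □

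We use a periodic wiring with

$$Q=2\Delta^8,\qquad P=\left\lceil\log_2(22k\Delta^8/\varepsilon)\right\rceil,$$

which has the claimed pool size. Put $\kappa=e\Delta^{4P}$. For a gadget $g$, let $\Phi_g$ be the sum of $\chi^2(X)$ over its probes. This is a nonnegative function of the choices of $g$ and its ancestors.

Group the layers into *slabs* $1,2,\dots$ of $P$ consecutive layers, where the last slab may be shorter. We fix the choices slab by slab. Let $\Phi_g^{(i)}$ be the mean of $\Phi_g$ when the slabs up to $i$ are fixed and all later choices are independent and uniform. For $i\le0$, nothing is fixed.

If $g$ is in slab $i$, then $g$ and its ancestors in the preceding $P-1$ layers lie in slabs $i-1$ and $i$. However the slabs up to $i-2$ were fixed, Lemma 2 gives

$$\Phi_g^{(i-2)}\le kQ^{1-P}.\tag{2}$$

We claim that, once the slabs before $i$ are fixed, slab $i$ can be fixed so that

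$$\Phi_g^{(i)}\le\kappa\,\Phi_g^{(i-1)}\qquad\text{for all }g\text{ in slabs }i\text{ and }i+1.\tag{3}$$

Draw the choices in slab $i$ independently and uniformly. Then $\Phi_g^{(i)}$ has mean $\Phi_g^{(i-1)}$. By Markov's inequality, (3) fails for $g$ with probability at most $1/\kappa$. If the mean is zero, it never fails.

This failure event depends only on the choices of those gadgets in slab $i$ that have a path to $g$, possibly of length zero. Such a path has length at most $2P-1$. So the event involves at most $1+\Delta+\dots+\Delta^{2P-1}<\Delta^{2P}$ choices. By the same count over descendants, each choice is involved in fewer than $\Delta^{2P}$ events. Proposition 2 applies with $p=1/\kappa$ and $t=\Delta^{4P}$, which proves the claim.

After all slabs are fixed, (2) and (3) give, for $g$ in slab $i$,

$$\Phi_g=\Phi_g^{(i)}\le\kappa^2kQ^{1-P}=2e^2k\Delta^8\,2^{-P}.$$

Since $2e^2/\ln2<22$, inequality (1) bounds the leakage of every probe by $\varepsilon$. □

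### B.2 Zero Leakage

Let $P=\lceil\sqrt W/\Delta\rceil+1$, and start from the periodic wiring with $Q=1$ and $c=0$. Some residue class of layers modulo $P$ contains at most $W/P$ gadgets. Call these layers *private*, and give each of their gadgets a new block that no other gadget reads. Property (∗) still holds, and

$$N\le\rho\left(W/P+\Delta^2P\right)\le2\rho\Delta\left(\sqrt W+\Delta\right).$$

Fix a probe of a gadget in layer $\ell$. Apply Lemma 4 with $h=P$, and let $(T,\xi)$ be active. There is a $j$ with $1\le j\le P$ such that $\ell-j$ is in the private residue class.

If $T$ meets $\mathcal A_j$, then $\pi[T]$ contains a private bit. No input outside $\mathcal B$ reads this bit. So $f$ does not depend on this coordinate of $r$, and the bit is not in $\xi$.

If $T$ does not meet $\mathcal A_j$, then $\xi=\emptyset$ and $T$ lies within $\mathcal A_0,\dots,\mathcal A_{P-1}$. Since $T$ meets $\mathcal A_0\cup\mathcal A_1$, property (∗) gives $\pi[T]\ne\emptyset$.

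In both cases $\pi[T]\ne\xi$, so Lemma 1 applies with $\lambda=0$. As $\chi^2(X)$ is nonnegative, it vanishes for every choice of constants on $\mathcal B$, including $c=0$. □

## C Proof of Theorem 3

A coloring of a graph is *$p$-centered* if every nonempty connected set of vertices either has more than $p$ colors or has a color that occurs in it exactly once.

**Proposition 3.** *For $p\ge1$, every graph of maximum degree at most $\delta$ has a $p$-centered coloring with at most $\lceil2^{10}\delta^{2-1/p}p\rceil$ colors.*

*Proof.* See [DFMS20, Theorem 3 of the full version]. □

Let $G$ be the undirected graph that joins two gadgets if one is a parent of the other or if they have a common child. Its maximum degree is at most $2\Delta+\Delta(\Delta-1)\le2\Delta^2$. Put $p=\lceil\log_2(kW/\varepsilon)\rceil$, and take a $p$-centered coloring of $G$ with at most $2^{12}\Delta^4p$ colors.

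The pool has two blocks of $\rho$ bits per color, which gives the claimed size. Each gadget independently picks a uniformly random one of the two blocks of its color, together with uniform constants.

Let $X$ be a probe of a gadget $g$, and let $\mathcal B$ contain all mask inputs. Let $T$ be active, and let $\mathcal A$ be the set of gadgets that $T$ meets. We first show that $\mathcal A$ is connected in $G$.

Let $\mathcal A'$ consist of $g$ and of all gadgets that have a directed path to $g$ inside $\mathcal A\cup\{g\}$. Let $\mathcal C$ be the set of parents of gadgets in $\mathcal A'$ that are not in $\mathcal A'$ themselves. By construction, $\mathcal C$ is disjoint from $\mathcal A$. Given $(s,d)$, the probe is a function of $Z$, the outputs of $\mathcal C$, and the masks of $\mathcal A'$. By Lemma 3, this tuple is independent of the masks outside $\mathcal A'\cup\mathcal C$ when all masks are fresh. If $T$ contained such a mask, $\hat f(T,\emptyset)$ would have a zero factor, as in Lemma 4. Hence $\mathcal A\subseteq\mathcal A'$.

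It follows that every gadget in $\mathcal A\setminus\{g\}$ is joined within $\mathcal A$ to a parent of $g$. Since $g$ and its parents form a clique of $G$, the set $\mathcal A$ is connected.

If some color occurs exactly once in $\mathcal A$, then $\pi[T]$ is never empty. Otherwise, $\mathcal A$ contains $p+1$ gadgets of different colors. Fix the blocks of all other gadgets. As in Appendix A.4, the $2^{p+1}$ remaining choices give distinct sets $\pi[T]$. So Lemma 1 applies with $\lambda=2^{-p-1}$.

By (1), the expected total leakage is at most $kW2^{-p-1}/\ln2<\varepsilon$. Some wiring does at least as well as this mean. □

## D Proof of Theorem 4

### D.1 The Design

The gadgets are the points $(i,j)\in[n]^2$, with edges to $(i+1,j)$ and $(i,j+1)$ where these exist. The gadget $(i,j)$ lies in layer $i+j-1$. The secret is a bit with a uniform sharing $Z=(Z_0,Z_1)$.

The data $D$ is uniform over all tuples $(\mathcal I,\mathcal J,(\alpha_g)_g)$, where $\mathcal I,\mathcal J\subseteq[n]$ and each $\alpha_g$ is a nonzero vector in $\mathbb F_2^2$. For nonempty $\mathcal I$ and $\mathcal J$, define the *subgrid*

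$$\mathcal A(\mathcal I,\mathcal J)=\left\{(i,j):\ i\le\max\mathcal I,\ \ j\le\max\mathcal J,\ \ \text{and }(i\in\mathcal I\text{ or }j\in\mathcal J)\right\}.$$

Its *corner* is $(\max\mathcal I,\max\mathcal J)$. Every other point $(i,j)$ of the subgrid has a *successor*. This is $(i,j+1)$ if $i\in\mathcal I$ and $j<\max\mathcal J$, and $(i+1,j)$ otherwise. In the second case $j\in\mathcal J$ and $i<\max\mathcal I$, so the successor always lies in the subgrid. The successors therefore form a tree on the subgrid, directed towards the corner. Gadgets outside the subgrid have no successor, and if $\mathcal I$ or $\mathcal J$ is empty, no gadget has one.

A gadget $g$ with masks $m_g\in\mathbb F_2^2$ computes

$$y_g=\langle\alpha_g,m_g\rangle\oplus\bigoplus_{g'\text{ with successor }g}y_{g'},\qquad X_g=(Z_0\oplus y_g)\oplus Z_1,$$

and outputs the sharing $(y_g,X_g)$ of $S$. Given the control signals, this takes a constant number of gates.

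Since $\alpha_g\ne0$, a uniform $m_g$ makes $y_g$ uniform for all values of the other inputs. So the gadget is refreshing. With fresh masks, each of the wires $Z_0$, $Z_1$, $Z_0\oplus y_g$ and $X_g$ is uniform given $(s,d)$. All other wires depend only on $D$ and the masks. So the design is first-order secure.

At the corner $g^*$ of the selected subgrid,

$$X_{g^*}=S\oplus\bigoplus_{g\in\mathcal A(\mathcal I,\mathcal J)}\langle\alpha_g,m_g\rangle.\tag{4}$$

### D.2 Finding a Saturated Subgrid

Fix an affine schedule with $N\le n$. For each gadget, there is a linear map $\varphi_g:\mathbb F_2^2\to\mathbb F_2^N$ such that $\langle\alpha,m_g\rangle\oplus\langle\varphi_g(\alpha),R\rangle$ does not depend on $R$. Let $\mathcal V_g$ be the image of $\varphi_g$. For a set $\mathcal A$ of gadgets, let $\mathcal V(\mathcal A)=\sum_{g\in\mathcal A}\mathcal V_g$.

We call $\mathcal A$ *saturated* if a basis of $\mathcal V(\mathcal A)$ can be formed by choosing at most one vector from each $\mathcal V_g$ with $g\in\mathcal A$.

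**Proposition 4 (Rado's theorem, defect form).** *The largest linearly independent family obtained by choosing at most one vector from each $\mathcal V_g$ with $g\in\mathcal A$ has size*

$$\min_{\mathcal E\subseteq\mathcal A}\left(|\mathcal E|+\dim\mathcal V(\mathcal A\setminus\mathcal E)\right).$$

*Proof.* See [Rad42, Per69]. □

**Lemma 5.** *If $N\le n$, then some subgrid is saturated.*

*Proof.* Consider the pairs of nonempty sets $\mathcal I,\mathcal J$ that satisfy

$$\dim\mathcal V(\mathcal A(\mathcal I,\mathcal J))\le\min\{|\mathcal I|,|\mathcal J|\}.\tag{5}$$

The pair $\mathcal I=\mathcal J=[n]$ is one of them. Choose such a pair for which the dimension is smallest, and write $\mathcal A=\mathcal A(\mathcal I,\mathcal J)$.

Suppose that $\mathcal A$ is not saturated. By Proposition 4, some $\mathcal E\subseteq\mathcal A$ satisfies

$$|\mathcal E|+\dim\mathcal V(\mathcal A\setminus\mathcal E)<\dim\mathcal V(\mathcal A).$$

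Obtain $\mathcal I'$ from $\mathcal I$ by deleting the first coordinates of the points of $\mathcal E$. Obtain $\mathcal J'$ from $\mathcal J$ by deleting their second coordinates. Both sets are nonempty, because $|\mathcal E|<\min\{|\mathcal I|,|\mathcal J|\}$ by (5). Moreover, $\mathcal A(\mathcal I',\mathcal J')\subseteq\mathcal A\setminus\mathcal E$. Therefore

$$\dim\mathcal V(\mathcal A(\mathcal I',\mathcal J'))<\dim\mathcal V(\mathcal A)-|\mathcal E|\le\min\{|\mathcal I'|,|\mathcal J'|\}.$$

So $(\mathcal I',\mathcal J')$ satisfies (5) with a smaller dimension, a contradiction. □

### D.3 Leakage at the Corner

Let $\mathcal A=\mathcal A(\mathcal I,\mathcal J)$ be saturated, with corner $g^*$. There are then a set $\mathcal F\subseteq\mathcal A$ with $|\mathcal F|\le N$ and nonzero vectors $\tau_g\in\mathbb F_2^2$ such that $(\varphi_g(\tau_g))_{g\in\mathcal F}$ is a basis of $\mathcal V(\mathcal A)$. For each $g\in\mathcal F$, choose $\beta_g\in\mathbb F_2^2\setminus\{0,\tau_g\}$. Both $\beta_g$ and $\beta_g\oplus\tau_g$ are nonzero, so both are allowed values of $\alpha_g$.

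Fix $\alpha_g$ arbitrarily for $g\notin\mathcal F$. Let each $\alpha_g$ with $g\in\mathcal F$ range over $\{\beta_g,\beta_g\oplus\tau_g\}$. Then the sum $\sum_{g\in\mathcal A}\varphi_g(\alpha_g)$ takes every value in $\mathcal V(\mathcal A)$, including zero. Hence

$$\mathbf{Pr}\left[\sum_{g\in\mathcal A}\varphi_g(\alpha_g)=0\right]\ge3^{-|\mathcal F|}\ge3^{-n}.$$

Independently of this event, the data selects the pair $(\mathcal I,\mathcal J)$ with probability $4^{-n}$. When both events occur, (4) shows that $X_{g^*}\oplus S$ is a constant determined by $d$. For such $d$, we have $\mathrm I(X_{g^*};S|D=d)=1$. Averaging over $d$ gives

$$\mathrm I(X_{g^*};S|D)\ge4^{-n}\,3^{-n}=12^{-n}.\qquad\square$$
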